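\documentclass[sigconf, nonacm]{acmart}

\newcommand{\domain}{\mathcal{X}}
\newcommand{\range}{\mathcal{R}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\ndom}{\mathit{ndom}}
\newcommand{\cert}{\mathit{cert}}
\newcommand{\poss}{\mathit{poss}}

\begin{document}

\title{Differentially Private Pareto Selection: A Short Proof of Admissibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Private selection with several objectives can be carried out by scoring each candidate by the number of candidates that dominate it. Farias, Brito, Flynn, Machado and Srivastava gave a sensitivity function for this Pareto score. Their main theorem says that the function is admissible whenever the sensitivity functions of the objectives are. We give a short, self-contained proof of that theorem, for the same function and under the same hypotheses. We observe that the function equals the number of possible dominators of a candidate minus the number of certain dominators. Both admissibility conditions then follow from one pair of set inclusions, without case analysis.
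\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

A choice made from sensitive data, such as the choice of a classifier, can reveal information about the people in the data. Differential privacy \cite{dwork2006} limits this leakage. The standard private selection mechanisms optimize one utility function, but an analyst often has several, for instance the true positive rate and the true negative rate.

Farias et al.\ \cite{farias2024} designed the \emph{PrivPareto} mechanism for this situation. It combines the objectives into a \emph{Pareto score} $PS$ and passes that score to a single-objective mechanism. One individual can, in the worst case, move the score across its whole range. The more accurate version of PrivPareto therefore relies on a data-dependent bound $\delta^{PS}$. Its privacy rests on the main theorem of that paper \cite[Theorem~4.7]{farias2024}, which states that $\delta^{PS}$ is \emph{admissible}.

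Admissibility consists of two conditions, and the proof in \cite{farias2024} makes a separate calculation for each. The longer one compares $\delta^{PS}$ on neighboring databases $x$ and $y$. Because $\delta^{PS}$ is defined by treating dominators and non-dominators differently, the candidates are split into four classes according to their status in $x$ and in $y$, and each class needs an estimate. We know of no other proof in the literature.

We show that the split can be avoided, because the set of actual dominators cancels out of $\delta^{PS}$. Our contributions are the following:

\begin{itemize}
    \item We rewrite the sensitivity function as $\delta^{PS}=|\poss|-|\cert|$, where $\poss$ and $\cert$ are sets of possible and certain dominators.
    \item We deduce the full theorem from this identity and from the fact that $\poss$ grows and $\cert$ shrinks when we move to a neighboring database and increase the distance parameter. The proof uses only the definitions.
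\end{itemize}

Section~\ref{sec:background} recalls the notions of sensitivity that we need, and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:privpareto} states and proves the theorem. Section~\ref{sec:conclusion} concludes.

\section{Differential Privacy}
\label{sec:background}

\subsection{Basic Definitions}

Let $\domain$ be the set of databases, with Hamming distance $d$. We call $x$ and $y$ \emph{neighbors} if $d(x,y)\le 1$, so every database is its own neighbor. Let $\range$ be a finite set of candidates, and write $[m]=\{1,\dots,m\}$.

\begin{definition}[$\epsilon$-Differential Privacy \cite{dwork2006}]
A randomized mechanism $\mathcal{M}$ from $\domain$ to $\range$ is $\epsilon$-differentially private if
\[
\Pr[\mathcal{M}(x)=r]\le e^{\epsilon}\Pr[\mathcal{M}(y)=r]
\]
for all neighbors $x,y$ and all $r\in\range$.
\end{definition}

\subsection{Sensitivity}

A \emph{utility function} is a map $u:\domain\times\range\to\real$. We need its element local sensitivity only at distance zero.

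\begin{definition}[Element Local Sensitivity \cite{farias2023}]
For $x\in\domain$ and $r\in\range$, let
\[
LS^u(x,0,r)=\sup_{y:\,d(x,y)\le 1}|u(x,r)-u(y,r)|.
\]
\end{definition}

\subsection{Sensitivity Functions}

Local sensitivity itself depends on the data, so a private mechanism must also control how its bound changes between neighbors.

\begin{definition}[Admissibility \cite{farias2023}]
\label{def:admissible}
A sensitivity function $\delta^u:\domain\times\{0,1,2,\dots\}\times\range\to\real$ is \emph{admissible} for $u$ if
\begin{align}
\delta^u(x,0,r)&\ge LS^u(x,0,r), \tag{A1}\label{A1}\\
\delta^u(x,t+1,r)&\ge \delta^u(y,t,r) \tag{A2}\label{A2}
\end{align}
for all neighbors $x,y$, all $r\in\range$ and all $t\ge 0$.
\end{definition}

\section{Related Work}
\label{sec:related}

This section gives the context of the theorem and the origins of the ideas we use. The proof does not invoke any of these results.

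\subsection{Private Selection}

The exponential mechanism \cite{mcsherry2007} is calibrated to worst-case sensitivity. Local sensitivity is due to Nissim, Raskhodnikova and Smith \cite{nissim2007}. The local dampening mechanism \cite{farias2023} brings it to selection, and is $\epsilon$-differentially private when run with budget $\epsilon$ and an admissible sensitivity function.

For several objectives, \cite{farias2024} introduces PrivPareto and a weighted-sum mechanism, PrivAgg. The sensitivity bounds for PrivAgg follow directly from the triangle inequality, and we do not revisit them. Hou et al.\ \cite{hou2026} study a different problem, the private maximization of the minimum of several submodular functions.

\subsection{Nested Bounds}

Conditions \eqref{A1} and \eqref{A2} go back to the ladder functions of Zhang et al.\ \cite{zhang2015}. Partial sums of such a function give intervals around the true value that are nested across neighbors. This fact underlies the analyses in \cite{zhang2015,farias2023}, and it is also used within the case analysis of \cite{farias2024}. It appears below as inequality~\eqref{eq:radius}. Durfee \cite[Definition~3.4]{durfee2023} takes this kind of nesting as part of the definition of approximate upper and lower bounds for a numeric query.

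\subsection{Dominance under Uncertainty}

Teich \cite{teich2001} studies Pareto dominance when objectives are only known to lie in intervals. Zuluaga et al.\ \cite{zuluaga2013} classify candidates by comparing the optimistic and pessimistic corners of their uncertainty regions. Enclosing the answer to a query between its certain and possible answers goes back to Lipski \cite{lipski1979}. The two sets in our proof are instances of these ideas. What we add is that $\delta^{PS}$ is exactly the gap between their sizes, and that this yields its admissibility.

\section{PrivPareto Mechanism}
\label{sec:privpareto}

Fix utility functions $u_1,\dots,u_m$ with sensitivity functions $\delta^{u_1},\dots,\delta^{u_m}$. The local version of PrivPareto runs a mechanism such as local dampening on the pair $(PS,\delta^{PS})$ defined next.

\subsection{Pareto Score}

\begin{definition}[Pareto Score \cite{farias2024}]
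The dominators and non-dominators of a candidate $r$ in a database $x$ are
\begin{align*}
\dom_{x,r}&=\{r'\in\range \mid \forall i\in[m]:\ u_i(x,r')\ge u_i(x,r)\},\\
\ndom_{x,r}&=\range\setminus\dom_{x,r}.
\end{align*}
The Pareto score is $PS(x,r)=-|\dom_{x,r}|$.
\end{definition}

\subsection{Pareto Score Sensitivity}

Each utility has an upper and a lower estimate,
\begin{equation}
\label{eq:estimates}
u_i^{\pm}(x,t,r)=u_i(x,r)\pm\sum_{j=0}^{t}\delta^{u_i}(x,j,r).
\end{equation}
These are written $u_i^{\pm t}(x,r)$ in \cite{farias2024}.

\begin{definition}[Sensitivity Function for $PS$ \cite{farias2024}]
\label{def:delta}
For $t\ge0$, let
\[
\delta^{PS}(x,t,r)=|\dom^-_{x,t,r}|+|\ndom^+_{x,t,r}|,
\]
where, with $i$ ranging over $[m]$,
\begin{align*}
\dom^-_{x,t,r}&=\{r'\in\dom_{x,r}\mid \exists i:\ u_i^-(x,t,r')\le u_i^+(x,t,r)\},\\
\ndom^+_{x,t,r}&=\{r'\in\ndom_{x,r}\mid \forall i:\ u_i^+(x,t,r')\ge u_i^-(x,t,r)\}.
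\end{align*}
\end{definition}

\begin{example}
Take two objectives with $\delta^{u_1}=\delta^{u_2}=1$. Suppose that the candidates $r,a,b,c,e$ have utilities
\[
(4,4),\quad (9,8),\quad (5,6),\quad (3,7),\quad (0,5)
\]
in $x$. Then $\dom^-_{x,0,r}=\{r,b\}$ and $\ndom^+_{x,0,r}=\{c\}$, so $\delta^{PS}(x,0,r)=3$. We can also count in another way. If every utility may move by $1$, then $r,a,b,c$ can possibly dominate $r$, and only $a$ is certain to beat $r$ in both objectives. The difference is again $4-1=3$.
\end{example}

\begin{theorem}[{\cite[Theorem~4.7]{farias2024}}]
\label{thm:main}
If $\delta^{u_i}$ is admissible for $u_i$ for every $i\in[m]$, then $\delta^{PS}$ is admissible for $PS$.
\end{theorem}

\begin{proof}
Fix $r$. We also allow $t=-1$ in \eqref{eq:estimates}, where the sum is empty and both estimates equal $u_i$. For $t\ge-1$, define the \emph{certain} and \emph{possible} dominators of $r$ by
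\begin{align*}
\cert_{x,t}&=\{r'\in\range\mid \forall i:\ u_i^-(x,t,r')> u_i^+(x,t,r)\},\\
\poss_{x,t}&=\{r'\in\range\mid \forall i:\ u_i^+(x,t,r')\ge u_i^-(x,t,r)\}.
\end{align*}

Let $x,y$ be neighbors and $t\ge-1$. For every $i$ and every candidate $a$, adding \eqref{A1} for $\delta^{u_i}$ to \eqref{A2} at distances $0,\dots,t$ gives
\begin{equation}
\label{eq:radius}
|u_i(x,a)-u_i(y,a)|+\sum_{j=0}^{t}\delta^{u_i}(y,j,a)\le\sum_{j=0}^{t+1}\delta^{u_i}(x,j,a).
\end{equation}
Thus passing from $(y,t)$ to $(x,t+1)$ can only lower each $u_i^-$ and raise each $u_i^+$. Hence
\begin{equation}
\label{eq:nested}
\cert_{x,t+1}\subseteq\cert_{y,t},\qquad \poss_{y,t}\subseteq\poss_{x,t+1}.
\end{equation}

Next, for every $x$ and every $t\ge-1$,
\begin{equation}
\label{eq:between}
\cert_{x,t}\subseteq\dom_{x,r}\subseteq\poss_{x,t}.
\end{equation}
This holds by definition at $t=-1$, and \eqref{eq:nested} with $y=x$ carries it to all larger $t$. Definition~\ref{def:delta} says that
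\[
\dom^-_{x,t,r}=\dom_{x,r}\setminus\cert_{x,t},\quad
\ndom^+_{x,t,r}=\poss_{x,t}\setminus\dom_{x,r}.
\]
By \eqref{eq:between}, the term $|\dom_{x,r}|$ cancels when we add the two sizes. So, for $t\ge0$,
\begin{equation}
\label{eq:gap}
\delta^{PS}(x,t,r)=|\poss_{x,t}|-|\cert_{x,t}|.
\end{equation}

Condition \eqref{A2} for $\delta^{PS}$ is immediate from \eqref{eq:nested} and \eqref{eq:gap}. For \eqref{A1}, take $t=-1$ in \eqref{eq:nested} and \eqref{eq:between} to get
\[
\cert_{x,0}\subseteq\cert_{y,-1}\subseteq\dom_{y,r}\subseteq\poss_{y,-1}\subseteq\poss_{x,0}
\]
for every neighbor $y$ of $x$, including $x$ itself. Both $|\dom_{x,r}|$ and $|\dom_{y,r}|$ therefore lie between $|\cert_{x,0}|$ and $|\poss_{x,0}|$. By \eqref{eq:gap}, $|PS(x,r)-PS(y,r)|\le\delta^{PS}(x,0,r)$.
\end{proof}

\paragraph{Self-domination}
The formal definitions in \cite{farias2024}, which we have followed, count $r$ among its own dominators, while the examples there leave it out. Theorem~\ref{thm:main} holds under both conventions. For the second, let $r'$ range over $\range\setminus\{r\}$ in every set above; the proof is unchanged.

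\paragraph{Other neighbor relations}
The only property of $d$ used in the proof is that each database is its own neighbor. The proof therefore also covers the addition or removal of a record, and the edge differential privacy used in the graph application of \cite{farias2024}.

\section{Conclusion}
\label{sec:conclusion}

We gave a short proof that the sensitivity function of PrivPareto is admissible. The value $\delta^{PS}(x,t,r)$ is the length of the interval from $|\cert_{x,t}|$ to $|\poss_{x,t}|$. At distance $0$, this interval contains the dominator count in every neighboring database, which gives the first admissibility condition. At distance $t+1$, it contains the interval of every neighbor at distance $t$, which gives the second.

\end{document}
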